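# The Oracle Complexity of Convex Finite Sums under Continuity in Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang analyse tamed stochastic gradient Hamiltonian Monte Carlo (tSGHMC) for sample gradients that are monotone and continuous in average. We determine, up to logarithmic factors, the optimal cost of minimizing a strongly convex average of $N$ convex losses under this continuity condition, in unrestricted dimension. Let $\kappa$ be the continuity-in-average constant, on a ball around the starting point, divided by the strong convexity constant. If a query returns the gradient and a proximal point of one loss, the optimal number of queries is $N\kappa^{2/5}+N^{3/4}\kappa^{1/2}$. If $\kappa\le N$, gradients alone attain this bound. The lower bound holds for every randomized algorithm and also applies to sampling at low temperature. For the proximal oracle, we obtain matching bounds under every condition between continuity in average and mean-square smoothness.

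## 1. Introduction

Let $U_1,\dots,U_N$ be the losses attached to $N$ observations. This paper concerns the problem
$$\text{minimize}\quad \mathbb R^d\ni\theta\mapsto u(\theta):=\frac1N\sum_{i=1}^NU_i(\theta).\tag{1}$$
An estimator $\hat\theta$ is judged by its expected excess risk $\mathbb E[u(\hat\theta)]-\inf u$. Its cost is the number of queries that it makes to individual losses.

Wang and Zhang [16] introduced tSGHMC to avoid computing exact gradients. They assume that the sample gradients are monotone and *continuous in average*. The latter means that the first moment of $|\nabla U_i(\theta)-\nabla U_i(\theta')|$ is at most $|\theta-\theta'|$ times a polynomially growing factor. For a general data distribution, they reach excess risk $\varepsilon$ with an iteration count of order $\varepsilon^{-5}$, up to a logarithm and temperature-dependent constants.

On a finite dataset, accelerated gradient descent already has logarithmic dependence on $\varepsilon$. It halves the excess risk with $\mathcal O(N\sqrt\kappa)$ queries [13]. How far stochastic gradients can improve on this is therefore a question about $N$ and $\kappa$. The standard theory of variance reduction does not answer it. That theory needs a mean-square Lipschitz constant, which can be $\sqrt N$ times the first-moment constant, and it then returns $N\sqrt\kappa$ again.

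### 1.1. Contributions

We show that, with gradient and proximal queries, the answer up to logarithmic factors is
$$N\kappa^{2/5}+N^{3/4}\kappa^{1/2}.$$
There are two regimes.

- For $\kappa\ge N^{5/2}$, continuity in average is as good as mean-square smoothness.
- For $\kappa\le N^{5/2}$, exactly $\kappa^{2/5}$ passes through the data are needed, up to logarithms. Enlarging the dataset does not reduce this number. Under mean-square smoothness, by contrast, $\mathcal O(1)$ passes per halving suffice once $N\ge\kappa^2$.

The lower bound (Theorem 1) holds on instances that satisfy all the assumptions of [16]. It therefore limits every modification of tSGHMC. The upper bound (Theorem 2) allows superlinearly growing gradients. Both theorems cover all moments $q\in[1,2]$ of the gradient increments. For $q=1$ and $\kappa\le N$, Theorem 3 removes the proximal queries. We do not determine the gradient-only complexity for $\kappa>N$.

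### Notations

For vectors $y_1,\dots,y_N$, put $\|(y_i)\|_p:=(\sum_i|y_i|^p)^{1/p}$. We write $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and $f^*$ is the convex conjugate of $f$. The projection onto a closed convex set $K$ is $\Pi_K$, and $W_2$ is the Wasserstein-2 distance. The constant $C$ may change between lines and depends only on the growth exponent $\vartheta$ below.

## 2. Assumptions and Main Results

### 2.1. Setting

Let $N\ge2$ and let each $U_i$ be continuously differentiable. A *gradient query* $(i,\theta)$ returns $U_i(\theta)$ and $\nabla U_i(\theta)$. A *proximal query* $(i,\theta,\tau)$, with $\tau>0$, also returns
$$\operatorname{prox}_{\tau U_i}(\theta):=\arg\min_z\Big\{U_i(z)+\frac{|z-\theta|^2}{2\tau}\Big\},$$
as in [17]. Algorithms may be randomized and adaptive, may query any point, and know the constants in the assumptions. Only queries are counted.

### 2.2. Assumptions

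Fix $q\in[1,2]$ and $\vartheta\ge1$.

**Assumption 1.** The minimizer $\theta^*$ of $u$ satisfies $u(0)-u(\theta^*)\le\Delta_0$.

**Assumption 2.** For all $\theta,\theta'\in\mathbb R^d$,
$$\Big(\frac1N\sum_{i=1}^N|\nabla U_i(\theta)-\nabla U_i(\theta')|^q\Big)^{1/q}\le L_H(1+|\theta|+|\theta'|)^{\vartheta-1}|\theta-\theta'|.$$

**Assumption 3.** Each $U_i$ is convex, and $u$ is $m$-strongly convex with $m>0$.

**Remark 1.** Suppose that the data in [16] are uniform on $N$ points and that the stochastic gradient is the gradient of the sample loss. Then Assumptions 2 and 3 of [16] imply ours, with $q=1$, $\vartheta=2r$ and $L_H=L_h$ in the notation used there. On a finite dataset, Assumption 2 excludes jumps of $\nabla U_i$. For $q=1$ it still allows individual Lipschitz constants $N$ times the average one, and the steep losses may change from point to point.

### 2.3. Main Results

Define
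$$R_0:=\sqrt{2\Delta_0/m},\quad L:=L_H(1+10R_0)^{\vartheta-1},\quad \kappa:=L/m\ge1,\quad \kappa_q:=\max\{1,N^{1/q-1}\kappa\},$$
and
$$\mathsf Q_q:=N\kappa_q^{2q/(3q+2)}+N^{3/4}\kappa^{1/2}.$$
In particular, $\mathsf Q_1=N\kappa^{2/5}+N^{3/4}\kappa^{1/2}$, and $\mathsf Q_2$ has order $N+N^{3/4}\kappa^{1/2}$.

**Theorem 1.** There is a universal $c>0$ with the following property. Let $N\ge2$, $q\in[1,2]$, $\kappa\ge1$ and $m,\Delta_0>0$, and put $\vartheta=1$ and $L_H=\kappa m$. There is a dimension $d=d(N,\kappa,q)$ such that every algorithm making at most $c\,\mathsf Q_q$ proximal queries in expectation has
$$\mathbb E|\hat\theta-\theta^*|^2\ge\frac{R_0^2}{256},\qquad\text{hence}\qquad\mathbb E[u(\hat\theta)]-u(\theta^*)\ge\frac{\Delta_0}{256},$$
on some instance satisfying Assumptions 1–3. The losses of this instance are nonnegative, $C^2$ and $m$-strongly convex.

**Theorem 2.** Let Assumptions 1–3 hold and let $0<\varepsilon<\Delta_0$. There is an algorithm with $\mathbb E[u(\hat\theta)]-u(\theta^*)\le\varepsilon$ whose expected number of proximal queries is at most
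$$C\,\mathsf Q_q\,\log^{3/2}(2N\kappa)\,\lceil\log_2(\Delta_0/\varepsilon)\rceil.$$

**Theorem 3.** Let Assumptions 1–3 hold with $q=1$ and $\kappa\le N$, and let $0<\varepsilon<\Delta_0$. There is an algorithm with $\mathbb E[u(\hat\theta)]-u(\theta^*)\le\varepsilon$ that makes only gradient queries. Their expected number is at most
$$C\,N\kappa^{2/5}\log^{1/2}(2\kappa)\,\lceil\log_2(\Delta_0/\varepsilon)\rceil.$$

For $\varepsilon<\Delta_0/256$, both upper bounds match Theorem 1 up to the displayed logarithms.

### 2.4. Related Works

We arrange earlier results by the smoothness that they require. For individually Lipschitz gradients, the optimal complexity is $N+\sqrt{N\kappa}$ [1, 17]. Under mean-square smoothness, the upper bound $N+N^{3/4}\sqrt\kappa$ of [2] is matched for linear-span algorithms in [19, 9]. The hard instances of [9] distribute the links of a chain among the components, as ours do.

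Continuity in average appears in [11], and data-dependent convexity in [3]. Assumption 2 with $\vartheta=1$ is called $q$-weak average smoothness in [8]. That paper treats nonconvex stochastic problems and finds no gain from variance reduction as $q\to1$. Adaptive importance sampling for individually smooth losses is studied in [18], and convex $(L_0,L_1)$-smooth sums in [15].

The closest work in method is that of Carmon, Jambulapati, Jin and Sidford [5] on minimizing a *maximum* of $N$ losses. We borrow two of its ideas: smoothing so that sampling weights are stable on small balls, and hiding the links of a rotated chain in random components. Our iteration uses the negative momentum of [1], the random refreshes of [10], and small time steps in the spirit of [7]. The averaging over signs in Lemma 1 is a classical device from factorization theory [12].

**Table 1.** Queries for convex losses, up to logarithms. In each row, $\kappa$ is formed with that row's constant.

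| Work | Smoothness | Queries | Status |
|---|---|---|---|
| [1, 17] | individual | $N+\sqrt{N\kappa}$ | optimal |
| [2, 9, 19] | $q=2$ | $N+N^{3/4}\sqrt\kappa$ | optimal |
| [13] | $q=1$ | $N\sqrt\kappa$ | upper bound |
| Theorems 1, 2 | $q\in[1,2]$ | $\mathsf Q_q$ | optimal, proximal queries |
| Theorems 1, 3 | $q=1$, $\kappa\le N$ | $N\kappa^{2/5}$ | optimal, gradient queries |

## 3. Application to tSGHMC

Take $q=1$ and let $X$ be uniform on $\{1,\dots,N\}$. The instances of Theorem 1 satisfy the assumptions of [16] with $F=0$, $G(\theta,i)=\nabla U_i(\theta)$, $A=mI_d$, $r=1/2$, $L_G=\kappa m$ and some finite growth constant $K_G$. Let $\pi_\beta\propto e^{-\beta u}$.

**Corollary 1.** In the setting of Theorem 1 with $q=1$, let $\beta\ge1024\,d/(mR_0^2)$. Every algorithm making at most $c(N\kappa^{2/5}+N^{3/4}\kappa^{1/2})$ queries in expectation has $W_2(\mathcal L(\hat\theta),\pi_\beta)\ge R_0/32$ on one of these instances.

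*Proof.* Strong convexity gives $\int|\theta-\theta^*|^2\,d\pi_\beta\le d/(m\beta)$ [6, Proposition 1]. Theorem 1 and the triangle inequality then give $W_2\ge R_0/16-R_0/32$. ∎

This covers tSGHMC with any step size, friction, taming, batch size or control variate, provided that its initial law does not depend on the instance.

## 4. Proof of the Main Results

### 4.1. Proof Overview

Let $T\ge1$ solve
$$T^2\min\{N,T\}^{1/q-1/2}=\kappa_q,\qquad\text{and put}\qquad k:=\min\{N,T\}.\tag{2}$$
Then $T=\max\{\kappa_q^{2q/(3q+2)},\kappa^{1/2}N^{-1/4}\}$, so $NT\le\mathsf Q_q\le2NT$. We show that $T$ is the optimal number of passes.

For the lower bound, we build a chain of about $T$ links, each of which costs a pass to find. Equation (2) computes the condition number of that chain.

The upper bound starts from a co-coercivity inequality, which for $q=1$ holds in $\ell^{4/3}$. It shows that each loss can be replaced by an envelope with a quartic kernel, at little cost in the objective. The curvature of such an envelope can be bounded from one gradient query, and the bound changes slowly in space. This supplies importance weights that the original losses need not have.

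### 4.2. A Quartic Moreau–Yosida Regularization

Put $f_i:=U_i/N$, $K:=\bar B(0,R_0)$, $\mathcal E:=u-u(\theta^*)$, and
$$\Lambda:=m\kappa_q,\qquad p:=\frac{4q}{q+2}\in[4/3,2],\qquad\ell:=4+\log\kappa.$$
Note that $\theta^*\in K$, $p\ge q$ and $2/p-1=1/q-1/2$. On $\bar B(0,5R_0)$, the gradient $\nabla u$ is $L$-Lipschitz and
$$\|(\nabla f_i(\theta)-\nabla f_i(\theta'))\|_q\le\Lambda|\theta-\theta'|.\tag{3}$$

**Lemma 1.** For all $\theta\in K$, $\ \|(\nabla f_i(\theta)-\nabla f_i(\theta^*))\|_p^2\le\ell\Lambda\,\mathcal E(\theta)$.

*Proof.* See Appendix A. ∎

The algorithm runs in phases. A phase receives $0<\Delta\le\Delta_0$ and a random point $\theta_0\in K$ with $\mathbb E\,\mathcal E(\theta_0)\le\Delta$. Its parameters are
$$\eta:=\frac1{128},\qquad\mu:=2^{12}\ell mT^2=2^{12}\ell\Lambda k^{1-2/p},\qquad\alpha:=\sqrt{m/\mu},\qquad\rho^2:=\frac{\Delta}{\mu k}.$$
Thus $\alpha\le1/2$, $\alpha k\le1$ and $\rho\le R_0$. For the analysis, put $\Gamma_0:=\Delta+\mathcal E(\theta_0)$ and $\Gamma(\theta):=\Gamma_0+\mathcal E(\theta)$.

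With $c_i:=\nabla f_i(\theta_0)$, define
$$\psi(v):=\frac\mu2|v|^2+\frac{\mu}{4\rho^2}|v|^4,\qquad\hat f_i(\theta):=\min_v\{f_i(\theta-v)+\langle c_i,v\rangle+\psi(v)\},\qquad\hat u:=\sum_i\hat f_i.$$
The minimizer $v_i^*(\theta)$ is the unique solution of $\nabla f_i(\theta-v)-c_i=\nabla\psi(v)$. One gradient query at $\theta$ determines
$$t_i(\theta):=\frac{|\nabla f_i(\theta)-c_i|}{\mu\rho},\qquad s_i(\theta):=t_i(\theta)^{p/4},\qquad v_i^0(\theta):=\nabla\psi^*(\nabla f_i(\theta)-c_i).$$

**Lemma 2.** For $\theta\in K$, the following hold.

1. $\|(t_i)\|_p^2\le2^{-11}k^{2/p}\,\Gamma/\Delta$ and $\sum_is_i^4\le\eta k\,\Gamma/\Delta$.
2. $|v_i^*|\le|v_i^0|\le\rho\min\{t_i,s_i\}$ and $\|(v_i^0)\|_{3q}\le R_0$.
3. $\hat u\le u\le\hat u+\eta\Gamma$.

Moreover, each $v_i^*$ is $2$-Lipschitz on $\mathbb R^d$.

*Proof.* See Appendix A. ∎

### 4.3. Auxiliary Processes

We evaluate the envelopes only approximately. A *probe* of loss $i$ at $\theta\in K$ is a deterministic procedure that returns a point $z$ and $y_i(\theta):=\nabla f_i(z)$. Define
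$$v_i(\theta):=\nabla\psi^*(y_i(\theta)-c_i),\qquad a_i(\theta):=\theta-z-v_i(\theta),\qquad\delta_i(\theta):=\mu(1+s_i(\theta)^2)|a_i(\theta)|^2.$$
We call $a_i$ the residual. By the first-order condition, $v_i(\theta)=v_i^*(\theta-a_i(\theta))$. At $\theta_0$ we use $z=\theta_0$, which has residual zero. A probe at $\theta$ also defines the affine function
$$\phi_i(\theta'):=f_i(z)+\langle c_i,v_i\rangle+\psi(v_i)+\langle y_i,\theta'-z-v_i\rangle.$$

For $\theta,\tilde\theta,\bar\theta\in K$, define the weights
$$\bar\omega_i:=1+s_i(\tilde\theta)^2+s_i(\bar\theta)^2+\frac{|\theta-\bar\theta|^2}{\rho^2},\qquad\omega_i:=\min\{\bar\omega_i,\ 1+s_i(\tilde\theta)^2+s_i(\theta)^2\}.$$

**Lemma 3.** There is a universal $C_1\ge1$ with the following property. If the probes at $\theta$ and $\tilde\theta$ have residuals of norm at most $\rho$, then the function $\phi_i$ of the probe at $\theta$ satisfies $\phi_i\le\hat f_i$ and
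$$\hat f_i(\theta)-\phi_i(\theta)\le C_1\delta_i(\theta),\qquad|y_i(\theta)-y_i(\tilde\theta)|^2\le C_1\mu\,\omega_i\big(\hat f_i(\tilde\theta)-\phi_i(\tilde\theta)+\delta_i(\tilde\theta)\big).$$

*Proof.* See Appendix A. ∎

The probes are called *admissible* if, for all $\theta\in K$,
$$\max_i|a_i(\theta)|\le\rho,\qquad\delta(\theta):=\sum_i\delta_i(\theta)\le\eta\alpha\Gamma(\theta)/C_1.\tag{4}$$

A phase is a Markov chain $(\tilde\theta,\bar w,w)\in K^3$, started at $(\theta_0,\theta_0,\theta_0)$ and run for $n_0$ steps. Put $\lambda:=128/(\alpha n_0)$ and
$$\theta:=(1-\alpha)\tilde\theta+\alpha w,\qquad\bar\theta:=(1-\alpha)\tilde\theta+\alpha\bar w.$$
One step consists of the following operations.

1. Draw $I\in\{0,\dots,N\}$ with $\mathbb P(I=i)=P_i:=\lambda C_1\omega_i$ for $i\ge1$. Set
$$G:=\sum_jy_j(\tilde\theta)+\frac{y_I(\theta)-y_I(\tilde\theta)}{P_I},$$
omitting the last term if $I=0$.
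2. Set $w^+:=\Pi_K\big(w-\frac{\lambda}{\alpha\mu}[G+\mu(\theta-\bar\theta)]\big)$.
3. Independently, with probability $\lambda$, refresh $(\tilde\theta^+,\bar w^+):=(\theta,w)$. Otherwise keep $(\tilde\theta,\bar w)$.

The output is $\theta$ at a uniformly chosen step.

The values $y_j(\tilde\theta)$, $s_j(\tilde\theta)$ and $s_j(\bar\theta)$ are stored and are recomputed only after a refresh. To draw $I$, propose $i$ with probability $\lambda C_1\bar\omega_i$, query $\nabla f_i(\theta)$, and accept with probability $\omega_i/\bar\omega_i$.

Let $Y:=\sum_iy_i(\theta)$, the conditional mean of $G$. We take $n_0$ so large that, in every state,
$$\lambda C_1\sum_i\bar\omega_i\le1,\qquad\lambda|Y+\mu(\theta-\bar\theta)|^2\le2\mu\eta\alpha\Delta.\tag{5}$$
Such an $n_0$ can be fixed in advance. Indeed, $t_i\le2\Lambda R_0/(\mu\rho)$, and $Y=\nabla u(\theta_0)+\sum_i\nabla\psi(v_i)$ with $|\nabla u(\theta_0)|\le2LR_0$ and $|v_i|\le3R_0$. Our query bounds do not depend on $n_0$.

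### 4.4. Preliminary Estimates

Let $\operatorname{Av}$ denote the expectation averaged over the $n_0$ steps. Let $\mathsf c_i(\theta)\ge1$ bound the number of queries in a probe, including the one that gives $s_i(\theta)$.

**Proposition 1.** With admissible probes, the output of a phase has expected excess risk at most $\Delta/2$, and $\operatorname{Av}[\Gamma(\theta)+\Gamma(\tilde\theta)]\le5\Delta$. The expected number of queries is at most
$$\frac C\alpha\Big(N+\operatorname{Av}\sum_i\omega_i\mathsf c_i(\theta)\Big).$$

**Proposition 2.** There are admissible probes such that, for all $\theta,\tilde\theta,\bar\theta\in K$,
$$\sum_i\omega_i\mathsf c_i(\theta)\le C\,\mathsf L\,N\,\frac{\Gamma(\theta)+\Gamma(\tilde\theta)}{\Delta},$$
in each of the following cases:

1. proximal queries are allowed, and $\mathsf L=\log(2N\kappa)$;
2. only gradient queries are allowed, $q=1$, $\kappa\le N$, and $\mathsf L=1$.

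Both propositions are proved in Appendix B.

### 4.5. Proof of the Main Theorems

**Proof of Theorem 1.** Rescaling the argument and the values of the losses changes $m$ and $\Delta_0$ arbitrarily and preserves $\kappa$. We may therefore choose these two constants.

By Markov's inequality, stopping the algorithm after $24c\,\mathsf Q_q$ queries changes its output with probability at most $1/24$. We analyse the stopped algorithm on a random instance and subtract this probability at the end.

*The case $T<14$.* Take $d=1$, a uniform index $i_1$, a uniform sign $e$, and
$$U_i(\theta)=\tfrac12(\theta-Ne\mathbf 1_{\{i=i_1\}})^2.$$
Then $m=R_0=1$ and $\theta^*=e$. For small $c$, the stopped algorithm makes at most $N/4$ queries. With probability at least $3/4$ it misses $i_1$, and its output is then independent of $e$. Hence $|\hat\theta-\theta^*|\ge1$ with probability at least $3/8-1/24=1/3$, which suffices.

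From now on $T\ge14$. Put $J:=\lfloor T/14\rfloor$, $m:=1/(64J^2)$ and $\Delta_0:=8J$, so that $R_0^2=1024J^3$.

*Step 1: the instance.* Let $\zeta$ vanish on $(-\infty,1]$ and satisfy $\zeta''(x)=\max\{0,1-|x-2|\}$. Then $0\le\zeta',\zeta''\le1$ and $x-3\le\zeta(x)\le\max\{x,0\}$.

Let $e_1,\dots,e_J$ be a uniformly random orthonormal frame in $\mathbb R^d$. Independently, let $i_1$ be uniform on $\{1,\dots,N\}$, and let $i_{t+1}$ be uniform on the indices other than $i_t$. Define the links
$$g_1(\theta):=8J-\langle e_1,\theta\rangle,\qquad g_t(\theta):=\langle e_{t-1}-e_t,\theta\rangle\quad(2\le t\le J).$$
Fix a smooth radial $\chi$ with values in $[0,1]$, equal to $1$ on $\bar B(0,1)$ and to $0$ outside $B(0,2)$. Set
$$\Phi_i:=\sum_{t:\,i_t=i}\zeta(g_t),\qquad U_i(\theta):=m|\theta|^2+N\chi(\theta/R)\Phi_i(\theta).$$
Let $U_i^{(j)}$ be the same function with only the links $t\le j$ retained.

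For $R\ge1$, the Hessian terms that contain derivatives of $\chi$ have norm $\mathcal O(NJ/R)$, uniformly in $d$. Choose $R\ge8J^{3/2}$ so that this norm is at most $m$. Then all $U_i$ and $U_i^{(j)}$ are $m$-strongly convex.

Links belonging to the same loss are not consecutive, so their gradients are orthogonal. Consequently,
$$\sum_i|\nabla^2\Phi_i\,h|^2\le2\sum_t\langle\nabla g_t,h\rangle^2\le8|h|^2.$$
At most $\min\{N,J\}$ of the $\Phi_i$ are nonzero. By Hölder's inequality, Assumption 2 holds with $\vartheta=1$ and constant
$$3m+\sqrt8\,N^{1-1/q}\min\{N,J\}^{1/q-1/2}\le192\,m\,N^{1-1/q}J^2\min\{N,J\}^{1/q-1/2}\le\kappa m.$$
The last step uses (2) and $192\le14^2$. Assumption 1 holds because $u\ge0$ and $u(0)\le8J$.

At $8J\sum_te_t$ all links vanish and $u=J$. Thus $u(\theta^*)\le J$, which gives $|\theta^*|\le8J^{3/2}\le R$ and $\sum_t\zeta(g_t(\theta^*))\le J$. Summing $g_s\le\zeta(g_s)+3$ over $s\le t$ yields
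$$\langle e_t,\theta^*\rangle\ge4J\qquad(1\le t\le J).\tag{6}$$

*Step 2: a simulated oracle.* Keep a level $j$, initially $0$. On a query with index $i$, first increase $j$ by one if $j<J$ and $i=i_{j+1}$. Then answer using $U_i^{(j)}$.

On entry to level $j$, the index $i_{j+1}$ is conditionally uniform on at least $N-1$ values. The answers do not depend on it until it is queried. So the level is left after fewer than $N/8$ queries with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, fewer than half of the first $\lceil J/2\rceil$ levels are left this quickly. For small $c$, the stopped algorithm makes $Q\le NJ/32$ queries. Thus, with probability at least $3/4$, its final level satisfies $J-j\ge J/2$.

*Step 3: the simulation is faithful.* Let $z$ be a query point, a simulated proximal point, or the output, and let $j$ be the level at that time. Condition on the indices, the algorithm's randomness, the past and $e_1,\dots,e_j$. Then $z$ is fixed, while each $e_t$ with $t>j$ is uniform on a unit sphere in dimension $d-j$.

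Call $z$ *bad* if $|z|\le2R$ and $|\langle e_t,z\rangle|\ge1/2$ for some $t>j$. By Chebyshev's inequality, some point is bad with probability at most $16(2Q+1)JR^2/(d-J)$. Choose $d$ so that this is at most $1/24$.

After the level is updated, $i_{j+1}\ne i$ whenever $j<J$. So the links of $U_i$ missing from $U_i^{(j)}$ all have $t\ge j+2$. If $z$ is not bad, then either $|z|>2R$, or each missing link has $|g_t(z)|<1$. In both cases $U_i=U_i^{(j)}$ near $z$.

The values and gradients are therefore the true ones. So is the proximal point, because it is characterized by its first-order condition. If no point is bad, the simulated and true runs coincide.

*Step 4: conclusion.* With probability at least $3/4-1/24-1/24=2/3$, the original algorithm returns a point $\hat\theta$ of one of two kinds. Either $|\hat\theta|>2R$, or $|\langle e_t,\hat\theta\rangle|<1/2$ for at least $J/2$ indices $t$. By $|\theta^*|\le R$ in the first case and (6) in the second, $|\hat\theta-\theta^*|^2\ge6J^3$. Hence
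$$\mathbb E|\hat\theta-\theta^*|^2\ge4J^3=R_0^2/256.$$
Some realization of the instance satisfies the same bound. Strong convexity gives the bound on the excess risk. ∎

**Proof of Theorems 2 and 3.** Start at $0$ and run $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ phases with $\Delta=\Delta_0,\Delta_0/2,\dots$, each starting from the previous output. By Propositions 1 and 2, the final expected excess risk is at most $\varepsilon$. Each phase costs at most $C\mathsf LN/\alpha\le C\mathsf LNT\sqrt\ell$ queries in expectation. Finally, $NT\le\mathsf Q_q$, and $T=\kappa^{2/5}$ in the setting of Theorem 3. ∎

## Appendix A. Proofs of Results in Sections 4.2 and 4.3

**Proof of Lemma 1.** Suppose first that the losses are $C^2$. Fix a point of $K$, let $A_i\succeq0$ be the Hessian of $f_i$ there, and let $x_i$ be a unit eigenvector for $\|A_i\|$.

Given $b_i\ge0$ and independent uniform signs $\epsilon_i$, put $\xi:=\sum_j\epsilon_jb_jx_j$. Then $\mathbb E[\epsilon_iA_i\xi]=b_i\|A_i\|x_i$. Jensen's inequality and (3) give
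$$\|(b_i\|A_i\|)\|_q\le\mathbb E\|(A_i\xi)\|_q\le\Lambda\,\mathbb E|\xi|\le\Lambda\|(b_i)\|_2.$$
For any $h$, choose $b_i:=\langle h,A_ih\rangle^{1/2}$. Since $A_i\succeq0$, we have $|A_ih|\le(b_i\|A_i\|)^{1/2}b_i^{1/2}$. Hölder's inequality with $1/p=1/(2q)+1/4$ yields
$$\|(A_ih)\|_p\le\Lambda^{1/2}\|(b_i)\|_2=\big(\Lambda\langle h,\nabla^2u\,h\rangle\big)^{1/2}.\tag{7}$$

Now let $h:=\theta-\theta^*$ and $g(t):=\langle h,\nabla^2u(\theta^*+th)h\rangle$. Then $g\le L|h|^2$ and $\int_0^1(1-t)g(t)\,dt=D_u(\theta,\theta^*)$. Integrate (7) along the segment. Use Cauchy–Schwarz on $[0,1-\kappa^{-1/2}]$ and the bound $g\le L|h|^2$ on the rest. This gives
$$\|(\nabla f_i(\theta)-\nabla f_i(\theta^*))\|_p\le\Lambda^{1/2}\Big(\sqrt{\tfrac12\log\kappa\cdot D_u(\theta,\theta^*)}+\sqrt m\,|h|\Big).$$
This inequality did not use the optimality of $\theta^*$. It extends to $C^1$ losses by mollification, which preserves convexity and the Lipschitz bounds near $K$. Finally, $D_u(\theta,\theta^*)=\mathcal E(\theta)$ and $m|h|^2\le2\mathcal E(\theta)$. Squaring proves the lemma. ∎

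**Proof of Lemma 2.** (1) Lemma 1 at $\theta$ and at $\theta_0$ gives
$$\|(t_i)\|_p^2\le\frac{2\ell\Lambda\Gamma}{\mu^2\rho^2}=2^{-11}k^{2/p}\frac\Gamma\Delta.$$
Raise this to the power $p/2\in[2/3,1]$, and use $\Gamma\ge\Delta$ and $2^{-22/3}\le\eta$.

(2) We have $\nabla\psi(v)=\mu(1+|v|^2/\rho^2)v$. Hence $|v_i^0|\le\rho\min\{t_i,t_i^{1/3}\}\le\rho s_i$. Moreover, by (3),
$$\|(|v_i^0|^3)\|_q\le\frac{2\Lambda R_0\rho^2}{\mu}=\frac{2\Lambda R_0\Delta}{\mu^2k}\le R_0^3,$$
since $\mu^2k\ge\Lambda^2$ and $2\Delta\le\Lambda R_0^2$. Monotonicity of $\nabla f_i$ gives
$$\langle\nabla f_i(\theta)-c_i,v_i^*\rangle\ge\langle\nabla\psi(v_i^*),v_i^*\rangle=|\nabla\psi(v_i^*)|\,|v_i^*|.$$
Thus $|\nabla\psi(v_i^*)|\le|\nabla\psi(v_i^0)|$, and so $|v_i^*|\le|v_i^0|$.

(3) Taking $v=0$ gives $\hat f_i\le f_i$. Convexity gives
$$f_i(\theta)-\hat f_i(\theta)\le\psi^*(\nabla f_i(\theta)-c_i)\le\mu\rho t_i|v_i^0|\le\mu\rho^2\min\{t_i^2,t_i^{4/3}\}\le\mu\rho^2s_i^4.$$
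Sum over $i$ and apply part (1).

For the last claim, note that
$$\mu(1+|v|^2/\rho^2)I_d\preceq\nabla^2\psi(v)\preceq3\mu(1+|v|^2/\rho^2)I_d.\tag{8}$$
Let $h:=v_i^*(\theta)-v_i^*(\theta')$, and let $S$ be the average of $\nabla^2\psi$ on the segment between these two minimizers. Monotonicity of $\nabla f_i$ gives $\langle Sh,\theta-\theta'-h\rangle\ge0$. Hence $|S^{1/2}h|\le|S^{1/2}(\theta-\theta')|$. By (8), $S$ has condition number at most $3$, so $|h|\le\sqrt3\,|\theta-\theta'|$. ∎

**Proof of Lemma 3.** Drop the index $i$, and write $v:=v(\theta)$, $\tilde v:=v(\tilde\theta)$ and $\tilde v^*:=v^*(\tilde\theta)$. For all $\theta'$ and $v'$,
$$f(\theta'-v')+\langle c,v'\rangle+\psi(v')-\phi(\theta')=D_f(\theta'-v',z)+D_\psi(v',v).\tag{9}$$
The right side is nonnegative, so $\phi\le\hat f$.

By Lemma 2, $|v-v^*(\theta)|\le2|a(\theta)|\le2\rho$, and similarly at $\tilde\theta$. Also,
$$|v^*(\theta)|\le\min\{\rho s(\theta),\ \rho s(\bar\theta)+2|\theta-\bar\theta|\}.$$
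Taking $(\theta',v')=(\theta,v+a)$ in (9) and using (8), we obtain
$$\hat f(\theta)-\phi(\theta)\le D_\psi(v+a,v)\le C\delta(\theta).$$

Taking $(\theta',v')=(\tilde\theta,\tilde v^*)$ gives $\hat f(\tilde\theta)-\phi(\tilde\theta)\ge D_\psi(\tilde v^*,v)$. Put $o:=1+(|v|^2+|\tilde v^*|^2)/\rho^2$, so that $o\le C\omega$. The quadratic form
$$\int_0^1(1-t)|(1-t)v+t\tilde v^*|^2dt=\tfrac14|v|^2+\tfrac16\langle v,\tilde v^*\rangle+\tfrac1{12}|\tilde v^*|^2$$
is positive definite. Thus (8) gives
$$D_\psi(\tilde v^*,v)\ge C^{-1}\mu o|v-\tilde v^*|^2,\qquad|\nabla\psi(v)-\nabla\psi(\tilde v^*)|\le C\mu o|v-\tilde v^*|.$$
Therefore $|\nabla\psi(v)-\nabla\psi(\tilde v^*)|^2\le C\mu\omega(\hat f(\tilde\theta)-\phi(\tilde\theta))$. Finally,
$$|\nabla\psi(\tilde v^*)-\nabla\psi(\tilde v)|^2\le C\mu^2(1+s(\tilde\theta)^2)^2|a(\tilde\theta)|^2\le C\mu\omega\,\delta(\tilde\theta).$$
Since $y(\theta)-y(\tilde\theta)=\nabla\psi(v)-\nabla\psi(\tilde v)$, the lemma follows. All constants in this proof are universal. ∎

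## Appendix B. Proofs of Results in Section 4.4

**Proof of Proposition 1.** Write $u^*:=u(\theta^*)$ and $\phi:=\sum_i\phi_i$, an affine function with gradient $Y$. Define
$$V:=\Big(1-\frac\alpha2\Big)(\hat u(\tilde\theta)-u^*)+\frac m2|w-\theta^*|^2+\frac m2|\bar w-\theta^*|^2.$$
Let $\mathbb E'$ denote expectation given $\theta_0$ and the current state. By (5) and Lemma 3,
$$\frac{\lambda}{2\mu}\mathbb E'|G+\mu(\theta-\bar\theta)|^2\le\eta\alpha\Delta+\frac{\lambda}{2\mu}\sum_i\frac{|y_i(\theta)-y_i(\tilde\theta)|^2}{P_i}\le\eta\alpha\Delta+\frac12\big(\hat u(\tilde\theta)-\phi(\tilde\theta)+\delta(\tilde\theta)\big).$$
We use the nonexpansiveness of $\Pi_K$, the relations $m=\alpha^2\mu$ and $\theta-\bar\theta=\alpha(w-\bar w)$, and the identity
$$\tfrac12|w-\theta^*|^2-\tfrac12|\bar w-\theta^*|^2-\langle w-\bar w,w-\theta^*\rangle=-\tfrac12|w-\bar w|^2.$$
They give
$$\begin{aligned}\frac{\mathbb E'V^+-V}{\lambda}\le{}&\Big(1-\frac\alpha2\Big)(\hat u(\theta)-\hat u(\tilde\theta))-\alpha\langle Y,w-\theta^*\rangle-\frac\mu2|\theta-\bar\theta|^2\\&+\eta\alpha\Delta+\frac12\big(\hat u(\tilde\theta)-\phi(\tilde\theta)+\delta(\tilde\theta)\big).\end{aligned}$$
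Since $\phi$ is affine,
$$-\alpha\langle Y,w-\theta^*\rangle=(1-\alpha)\phi(\tilde\theta)+\alpha\phi(\theta^*)-\phi(\theta),$$
and $\phi(\theta^*)\le u^*$. After substitution, the nonnegative quantity $\hat u(\tilde\theta)-\phi(\tilde\theta)$ has coefficient $\alpha-1/2\le0$, so we drop it. Lemma 3 then gives
$$\frac{\mathbb E'V^+-V}{\lambda}\le-\frac\alpha2\big(\hat u(\theta)+\hat u(\tilde\theta)-2u^*\big)-\frac\mu2|\theta-\bar\theta|^2+C_1\delta(\theta)+\frac12\delta(\tilde\theta)+\eta\alpha\Delta.$$
By Lemma 2(3) and (4), the right side is at most
$$-\frac\alpha4\big(\mathcal E(\theta)+\mathcal E(\tilde\theta)\big)-\frac\mu2|\theta-\bar\theta|^2+4\eta\alpha\Gamma_0.$$

Initially $V\le3\Gamma_0$, and always $V\ge-\Gamma_0$. Sum over the steps, using $\alpha\lambda n_0=128$ and $\mathbb E\Gamma_0\le2\Delta$. We obtain
$$\operatorname{Av}\Big[\frac14\big(\mathcal E(\theta)+\mathcal E(\tilde\theta)\big)+\frac{\mu}{2\alpha}|\theta-\bar\theta|^2\Big]\le\frac\Delta8.$$
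This proves the first two claims. It also gives $\operatorname{Av}|\theta-\bar\theta|^2/\rho^2\le\alpha k/4\le1$.

Initialization costs $N$ queries. A step, including a possible refresh, costs at most $C\lambda\sum_i(\bar\omega_i+\omega_i\mathsf c_i(\theta))$ in conditional expectation. By (3), $q\le p\le2$ and $(\Lambda/\mu)^p\le k$,
$$\sum_is_i(\bar\theta)^4\le2\sum_is_i(\theta)^4+2k\Big(1+\frac{|\theta-\bar\theta|^2}{\rho^2}\Big).$$
Together with $s^2\le1+s^4$, Lemma 2(1) and $k\le N$, this gives $\operatorname{Av}\sum_i\bar\omega_i\le CN$. Multiplying by $\lambda n_0=128/\alpha$ completes the proof. ∎

For gradient queries we need one more estimate. It controls gradient increments when each loss is displaced in its own direction.

**Lemma 4.** Let $q=1$ and $\theta\in K$, and let $S$ be a set of $n$ indices. Suppose that $|v_i|\le b$ for $i\in S$, where $bn^{1/3}\le R_0$. Then
$$\sum_{i\in S}|\nabla f_i(\theta+v_i)-\nabla f_i(\theta)|\le CLbn^{2/3}.$$

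*Proof.* We may assume $b>0$. Let $D_i(h):=D_{f_i}(\theta+h,\theta)$, which is convex and nonnegative. Obtain $h_i$ by adding to $v_i$ a vector of length $b$ in the direction of $\nabla D_i(v_i)$. Then $|h_i|\le2b$ and $b|\nabla D_i(v_i)|\le D_i(h_i)$.

Let $\epsilon_i$ be independent, equal to each of $\pm1$ with probability $n^{-1/3}/2$ and to $0$ otherwise. Put $\xi:=\sum_{i\in S}\epsilon_ih_i$. Rosenthal's inequality in Hilbert space [14] states that independent centred vectors satisfy
$$\mathbb E\Big|\sum_iX_i\Big|^r\le C_r\Big[\Big(\sum_i\mathbb E|X_i|^2\Big)^{r/2}+\sum_i\mathbb E|X_i|^r\Big],\qquad r\ge2.$$
Hence $\mathbb E|\xi|^r\le C_r'(bn^{1/3})^r$. Assumption 2 gives $\sum_i|\nabla D_i(\xi)|\le L(1+|\xi|/R_0)^{\vartheta-1}|\xi|$, and convexity gives $D_i(\xi)\le|\xi||\nabla D_i(\xi)|$. Therefore
$$\sum_i\mathbb E|\nabla D_i(\xi)|\le CLbn^{1/3},\qquad\sum_i\mathbb E D_i(\xi)\le CLb^2n^{2/3}.$$

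Put $\xi_i:=\xi-\epsilon_ih_i$, which is centred and independent of $\epsilon_i$. Jensen's inequality and convexity give
$$\begin{aligned}D_i(h_i)\le\mathbb E D_i(\xi_i+h_i)&\le\mathbb E D_i(\xi_i)+2b\,\mathbb E|\nabla D_i(\xi_i+h_i)|\\&\le\mathbb E D_i(\xi)+4bn^{1/3}\,\mathbb E|\nabla D_i(\xi)|.\end{aligned}$$
Sum over $i\in S$ and divide by $b$. ∎

**Proof of Proposition 2.** We use two facts in both cases. First, $\nabla\psi^*$ is $1/\mu$-Lipschitz. So, by (3), for $0<\sigma\le1$ the probe $z=\theta-v'$ satisfies
$$|a_i|\le\sigma\rho\qquad\text{whenever}\qquad|v'-v_i^*(\theta)|\le\frac{\sigma\rho}{1+\Lambda/\mu}.\tag{10}$$
Second,
$$\omega_i\big(1+\log(1+s_i(\theta))\big)\le C\big(1+s_i(\theta)^4+s_i(\tilde\theta)^4\big).\tag{11}$$

*Case 1: proximal queries.* For $\tau\ge\mu$, one query gives $v_\tau:=\theta-\operatorname{prox}_{f_i/\tau}(\theta+c_i/\tau)$. This point solves $\nabla f_i(\theta-v_\tau)-c_i=\tau v_\tau$. Monotonicity gives
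$$\langle\tau v_\tau-\tau'v_{\tau'},v_\tau-v_{\tau'}\rangle\le0.$$
It follows that $|v_\tau|$ is nonincreasing in $\tau$, and that $|v_\tau-v_{\tau'}|\le|\tau-\tau'||v_{\tau'}|/\mu$.

The increasing function $\tau\mapsto\tau-\mu(1+|v_\tau|^2/\rho^2)$ has its root in $[\mu,\mu(1+s_i^2)]$, and $v_\tau=v_i^*$ there. Run bisection until (10) holds with $\sigma^2:=\eta\alpha k/(3C_1N)$. This takes
$$\mathsf c_i\le C\log(2N\kappa)\big(1+\log(1+s_i)\big)$$
queries. By Lemma 2(1),
$$\delta\le\mu\rho^2\sigma^2(2N+k\Gamma/\Delta)\le3N\sigma^2\Gamma/k=\eta\alpha\Gamma/C_1.$$
So the probes are admissible. The cost bound follows from (11) and Lemma 2(1).

*Case 2: gradient queries.* Here $\Lambda=L$, $p=4/3$, $k=T=\kappa^{2/5}$ and $L/\mu\le\sqrt k$. For a constant $C_2\ge1$ chosen below, put
$$M:=\big\lceil C_2(k^{3/2}/\alpha)^{6/7}\big\rceil,\qquad\sigma:=k^{5/4}M^{-13/12}\le1.$$

First try $z=\theta-v_i^0$, which costs two queries. Its residual $a_i^0$ satisfies
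$$\mu|a_i^0|\le|\nabla f_i(\theta-v_i^0)-\nabla f_i(\theta)|.$$
Accept this probe if $|a_i^0|\le\sigma\rho$. Otherwise call $i$ *expensive*.

For an expensive index, compute $v_i^*$ by restarted FISTA from $v=0$. The smooth part is $f_i(\theta-v)+\langle c_i,v\rangle$, and the known part is $\psi$ restricted to $K$. After $j$ steps from $v_0$, FISTA has objective error at most $2L|v_0-v_i^*|^2/(j+1)^2$ [4, Theorem 4.4]. Its proof uses smoothness only between iterates and extrapolated points, and here these have norm at most $3R_0$.

By $\mu$-strong convexity, every $\lceil4k^{1/4}\rceil$ steps halve the distance to $v_i^*$. So (10) is reached with
$$\mathsf c_i\le Ck^{1/4}\log(2k)\big(1+\log(1+s_i)\big).$$
For every index, the final residual satisfies $|a_i|\le\min\{|a_i^0|,\sigma\rho\}$.

We now show that few indices are expensive. Let $a_{(j)}$ be the $j$th largest of the numbers $|a_i^0|$. Among the corresponding $j$ indices, select the $n=\lceil j/2\rceil$ with smallest $|v_i^0|$, and let $b$ be the largest selected value. At least $n$ indices have $|v_i^0|\ge b$. Thus Lemma 2 gives
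$$bn^{1/3}\le R_0,\qquad bn^{3/4}\le\rho\|(t_i)\|_{4/3}\le\rho k^{3/4}(\Gamma/\Delta)^{1/2}.$$
Lemma 4 gives $\mu n\,a_{(j)}\le CLbn^{2/3}$. Therefore
$$a_{(j)}\le C\rho\,k^{5/4}(\Gamma/\Delta)^{1/2}\,j^{-13/12}.\tag{12}$$
In particular, at most $CM\Gamma/\Delta$ indices are expensive.

To check admissibility, bound the $M$ largest residuals by $\sigma\rho$ and the others by (12). This gives
$$\sum_i|a_i|^2\le C\rho^2k^{5/2}M^{-7/6}\,\Gamma/\Delta.$$
Using $s_i^2\le1+s_i^4$, Lemma 2(1) and $k\le M$, we obtain
$$\delta\le2\mu\sum_i|a_i|^2+\mu\rho^2\sigma^2k\frac\Gamma\Delta\le Ck^{3/2}M^{-7/6}\Gamma\le CC_2^{-7/6}\alpha\Gamma.$$
A sufficiently large $C_2$ gives (4).

Finally, $M\le Ck^{15/7}\ell^{3/7}$, so
$$k^{1/4}\log(2k)\,M\le Ck^{67/28}\log^{10/7}(2k)\le Ck^{5/2}=C\kappa\le CN.$$
By (11) and Lemma 2(1), the expensive indices therefore contribute at most $CN(\Gamma(\theta)+\Gamma(\tilde\theta))/\Delta$ to $\sum_i\omega_i\mathsf c_i$. The other indices have $\mathsf c_i=2$ and obey the same bound. ∎
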